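# The Spectrum of a Variational Gap: Reversible Chains and Monte Carlo Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two theorems govern the variance of an average along a reversible Markov chain: the spectral representation and Peskun's ordering. We ask whether the variational gap of a Monte Carlo objective obeys the same laws. Both hold, non-asymptotically and with possibly infinite variance, once the objective is suitably randomised. When the coefficients of the weights are uniform on the simplex, the gaps are the moments of a positive measure, which we compute for finite chains. This yields diminishing returns of every order for positive chains and reversible diffusions, and lower bounds that square the rate of convergence. A less correlated chain always gives a tighter bound if and only if the sample size is, in a precise sense, a mixture of geometric laws. Neither randomisation can be dropped. At fixed sample sizes, the better chain may give an arbitrarily worse bound, even if it runs arbitrarily many times longer.

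## 1. Introduction

A positive unbiased estimate $R$ of a likelihood $\mu$ provides a lower bound $\mathbb E[\log R]\le\log\mu$, called a *Monte Carlo objective* (MCO). Its gap is commonly approximated by $\mathrm{Var}(R)/(2\mu^2)$. Mattei and Frellsen (2022) showed that this *variance heuristic* can fail badly, and gave evidence that the variance is often infinite in practice. They obtained guarantees from stochastic orders instead: more samples help when the weights are exchangeable, and negative dependence helps when it is measured by the supermodular order.

Dependent weights often come from a reversible Markov chain. They are then rarely exchangeable, and their supermodular order is hard to check. Their variance, on the other hand, is very well understood, since it is a quadratic form in a self-adjoint operator. This suggests a question: *how much of the variance theory of reversible chains is true of the gap itself?* The gap depends on the whole joint law of the weights, so one might expect very little. We show that the two main theorems survive exactly, provided that one ingredient of the objective is made random in each case.

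### 1.1. Contributions and organisation of the paper

Section 2 presents the setting and recalls what happens for the variance.

- In Section 3, we randomise the *coefficients*. The gap then has a spectral measure (Theorem 1), which need not exist for equal coefficients (Example 1).
- In Section 4, we randomise the *sample size*. We find all the laws for which Peskun's theorem holds for MCOs (Theorem 2), and show that no constant factor can repair it at fixed sample sizes (Theorem 3).

## 2. Monte Carlo objectives along a Markov chain

### 2.1. Where Markovian weights come from

Importance sampling estimates $\mu=\int w\,d\pi$ using draws from $\pi$. In Monte Carlo maximum likelihood (Geyer, 1994) and in free energy calculations, these draws typically come from a Markov chain. The same is true when $\pi$ is a posterior and $\mu$ is the reciprocal of the evidence, in which case an MCO bounds the log-evidence from above. For simulated data, such a chain can be started exactly at stationarity (Grosse, Ghahramani and Adams, 2015).

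### 2.2. A brief history of gaps and orderings

Burda, Grosse and Salakhutdinov (2016) proved that the bound increases with the number of independent samples. The same bias was studied in physics by Zuckerman and Woolf (2004). The non-asymptotic results closest to ours are those of Mattei and Frellsen (2022), extended to exchangeable ensembles by Mattei and Garreau (2025). Asymptotic expansions (Maddison et al., 2017; Nowozin, 2018) require moments of order higher than two. Nowozin's jackknife improves the rate but is not guaranteed to remain a lower bound. Random sample sizes were used by Luo et al. (2020) to remove the bias.

The spectral approach to the variance is classical (Kipnis and Varadhan, 1986; Geyer, 1992), and was recently exploited by Berg and Song (2023). The comparison of asymptotic variances is due to Peskun (1973) and Tierney (1998), and is reviewed by Mira (2001). Andrieu and Vihola (2016) deduce an order on chains from an order on weights. We go in the opposite direction.

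### 2.3. General setting and notations

Let $(\mathcal Z,\pi)$ be a standard Borel probability space, and let $w:\mathcal Z\to(0,\infty)$ be such that $w$ and $\log w$ are integrable. Write $\mu=\int w\,d\pi$. We denote by $\langle\cdot,\cdot\rangle$ the inner product of $L^2(\pi)$, and by $W$ the multiplication by $w$. On finite spaces, $\pi$ has full support.

Let $z_1,z_2,\dots$ be a stationary chain with a $\pi$-reversible kernel $P$. Then $P$ is self-adjoint, and we denote the bottom of its spectrum by $\lambda_0\ge-1$. The chain is *positive* if $\lambda_0\ge0$, as are lazy chains and data augmentation samplers.

We consider the two objectives
$$
\mathcal L_K=\mathbb E\Big[\log\frac1K\sum_{k=1}^Kw(z_k)\Big],\qquad
\tilde{\mathcal L}_K=\mathbb E\Big[\log\sum_{k=1}^K\alpha_kw(z_k)\Big],
$$
where $\alpha$ is uniform on the simplex and independent of the chain. Both belong to the framework of Mattei and Frellsen (2022, Section 2.3). The gaps are $\mathcal G_K=\log\mu-\mathcal L_K$ and $\tilde{\mathcal G}_K=\log\mu-\tilde{\mathcal L}_K$. By Jensen's inequality, they lie in $[0,\mathcal G_1]$. We write $\mathcal G_K(P)$ when the kernel matters.

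Random coefficients arise naturally in continuous time. Let $(Z_t)$ move according to $P$ at the rings of a Poisson clock of rate one, and let $S_T=\int_0^Tw(Z_t)\,dt$. Given $K-1$ rings in $[0,T]$, the normalised spacings are uniform on the simplex. The gap of the plain time average is therefore
$$
F(T):=\log\mu-\mathbb E\Big[\log\frac{S_T}T\Big]=\sum_{K\ge1}e^{-T}\frac{T^{K-1}}{(K-1)!}\,\tilde{\mathcal G}_K.\tag{1}
$$

For two $\pi$-reversible kernels, we write $P'\preceq P$ if $\langle f,P'f\rangle\le\langle f,Pf\rangle$ for all $f\in L^2(\pi)$. This *covariance order* says that $f(z_1)$ and $f(z_2)$ are less correlated under $P'$. It is implied by Peskun's condition that $P'(x,y)\ge P(x,y)$ for all $x\ne y$.

### 2.4. Warm-up: what the variance does

Suppose that $w\in L^2(\pi)$, and let $R_K$ be the plain average of the first $K$ weights. Then
$$
\mathrm{Var}(R_K)=\langle w-\mu,\,v_K(P)(w-\mu)\rangle,\qquad v_K(\lambda)=K^{-2}\sum_{i,j\le K}\lambda^{|i-j|}.
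$$
For $\lambda\in[0,1]$, we have
$$
\frac1{1+K(1-\lambda)}\le v_K(\lambda)\le\frac3{1+K(1-\lambda)}.
$$
The upper bound follows from $v_K\le\min\{1,2/(K(1-\lambda))\}$. The lower bound follows from the Cauchy–Schwarz inequality, since, for $\lambda<1$, the entries of the inverse of $(\lambda^{|i-j|})$ sum to $1+(K-1)(1-\lambda)/(1+\lambda)$. Inversion reverses the order of positive operators, so positive chains satisfy
$$
P'\preceq P\ \text{ and }\ K'\ge K\quad\Longrightarrow\quad\mathrm{Var}_{P'}(R_{K'})\le3\,\mathrm{Var}_P(R_K).\tag{2}
$$

## 3. A spectral theorem for the gap

### 3.1. Gaps are moments

For a self-adjoint matrix $B$, let $B_+$ be obtained by replacing its negative eigenvalues by zero.

**Theorem 1 (spectral representation).** *For every reversible $P$, there is a finite positive measure $\nu$ on $[\lambda_0,1]$ such that*
$$
\tilde{\mathcal G}_K=\int\lambda^{K-1}\,\nu(d\lambda)\qquad\text{for all }K\ge1.\tag{3}
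$$
*If $\mathcal Z$ is finite and $P$ is irreducible, then $\nu$ has the density*
$$
g(\lambda)=\frac{\big\langle\sqrt w,\ \big[W^{-1/2}(\lambda I-P)W^{-1/2}\big]_+\sqrt w\big\rangle}{(1-\lambda)^2},\qquad\lambda<1.\tag{4}
$$

Taking $K=1$ shows that the mass of $\nu$ is the single-sample gap. Thus *the weights decide how much gap there is, and the chain decides where it sits in the spectrum*.

The proof uses the spectral averaging formula of Birman and Solomyak (1975), in the operator form studied by Gesztesy, Makarov and Naboko (1999). We prove the case that we need.

**Lemma 1 (spectral averaging).** *Let $A$ and $W$ be self-adjoint matrices, with $W$ positive definite. Let $\Pi_\gamma$ be the orthogonal projection onto the span of the eigenvectors of $B_\gamma=W^{-1/2}(\gamma I-A)W^{-1/2}$ with positive eigenvalues. For all $T>0$,*
$$
\int_0^\infty W^{1/2}e^{-T(A+sW)}W^{1/2}\,ds=\int_{\mathbb R}e^{-T\gamma}\,\Pi_\gamma\,d\gamma.
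$$

*Proof.* By Rellich's theorem (Kato, 1976, Section II.6), $A+sW$ has eigenvalues $\gamma_j(s)$ and orthonormal eigenvectors $\psi_j(s)$ that are analytic in $s\in\mathbb R$. Differentiating the eigenvalue equation gives
$$
\langle\psi_i,W\psi_j\rangle=\gamma_j'\delta_{ij}+(\gamma_j-\gamma_i)\langle\psi_i,\psi_j'\rangle.\tag{5}
$$
In particular, $\gamma_j'$ is bounded below by a positive constant, so $\gamma_j$ is an increasing bijection of $\mathbb R$. Let $s_j$ be its inverse, and let $u_j(\gamma)$ be the value of $W^{1/2}\psi_j/\sqrt{\gamma_j'}$ at $s=s_j(\gamma)$.

The vector $u_j(\gamma)$ has norm one and satisfies $B_\gamma u_j=s_j(\gamma)u_j$. For $i\ne j$, the vectors $u_i$ and $u_j$ are orthogonal. This follows from self-adjointness if $s_i(\gamma)\ne s_j(\gamma)$, and from (5) otherwise. Hence
$$
\Pi_\gamma=\sum_j\mathbf 1\{s_j(\gamma)>0\}\,u_j(\gamma)u_j(\gamma)^*.
$$
The left-hand side of the lemma equals $\sum_j\int_0^\infty e^{-T\gamma_j(s)}\,(u_ju_j^*)(\gamma_j(s))\,\gamma_j'(s)\,ds$. Substituting $\gamma=\gamma_j(s)$ in each term concludes the proof. ∎

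*Proof of Theorem 1.* We treat finite spaces here, without assuming irreducibility. Appendix B contains the passage to general spaces.

Set $A=I-P$, $a=1/\sqrt w$ and $b=\sqrt w$. Since $A1=0$,
$$
\langle a,b\rangle=1\qquad\text{and}\qquad B_\gamma b=\gamma a.\tag{6}
$$
Since $A$ is positive semidefinite, $\Pi_\gamma=0$ for $\gamma\le0$. The Feynman–Kac formula and Lemma 1 give
$$
\mathbb E\Big[\frac{w(Z_T)}{S_T}\Big]
=\int_0^\infty\mathbb E\big[w(Z_T)e^{-sS_T}\big]ds
=\int_0^\infty\langle1,e^{-T(A+sW)}w\rangle\,ds
=\int_0^\infty e^{-T\gamma}\langle a,\Pi_\gamma b\rangle\,d\gamma.
$$
We have $-F'(T)=\mathbb E[w(Z_T)/S_T]-1/T$, and $1/T=\int_0^\infty e^{-T\gamma}\langle a,b\rangle\,d\gamma$. The key point is that (6) turns the resulting bilinear form into a nonnegative quadratic form:
$$
\langle a,(\Pi_\gamma-I)b\rangle
=\frac1\gamma\langle b,B_\gamma(\Pi_\gamma-I)b\rangle
=\frac1\gamma\langle b,(-B_\gamma)_+b\rangle
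=\gamma\,g(1-\gamma).
$$
Thus $-F'(T)=\int_0^\infty\gamma e^{-T\gamma}g(1-\gamma)\,d\gamma\ge0$, and $F$ has a limit $F(\infty)\ge0$. Integrating from $T$ to infinity yields
$$
F(T)=\int e^{-T(1-\lambda)}\,\nu(d\lambda),\tag{7}
$$
where $\nu=F(\infty)\delta_1+g(\lambda)\mathbf 1\{\lambda<1\}\,d\lambda$.

If $\lambda\le\lambda_0$, the bracketed matrix in (4) is negative semidefinite, so $g(\lambda)=0$. Letting $T\to0$ shows that $\nu$ is finite. Multiplying (1) and (7) by $e^T$ and comparing Taylor coefficients gives (3). For irreducible chains, $F(\infty)=0$ by the ergodic theorem. ∎

On any state space, (1) and (3) together imply (7).

### 3.2. Diminishing returns and faster bounds

Let $\Delta$ denote the forward difference in $K$.

**Corollary 1 (diminishing returns of every order).**

1. *If $P$ is positive, then $(-1)^r\Delta^r\tilde{\mathcal G}_K\ge0$ for all $r\ge0$ and $K\ge1$. In particular, $\tilde{\mathcal L}_K$ is nondecreasing and concave in $K$.*
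2. *Let $(Z_t)$ be any measurable stationary Markov process whose semigroup is self-adjoint and strongly continuous on $L^2(\pi)$. Then $T\mapsto\log\mu-\mathbb E[\log(T^{-1}\int_0^Tw(Z_t)\,dt)]$ is completely monotone on $(0,\infty)$.*

*Proof.* The quantity in the first part is $\int_{[0,1]}\lambda^{K-1}(1-\lambda)^r\,\nu(d\lambda)$. The second part follows from (7) by approximation (Appendix B). ∎

The second part covers Langevin diffusions, and involves no added randomness.

The positivity of $\nu$ also lets us extrapolate without losing the lower bound. We borrow the idea of Chebyshev acceleration from numerical linear algebra. Let $\mathsf T_n$ be the $n$th Chebyshev polynomial, and set
$$
q_n(\lambda)=\Big(\frac{1-\mathsf T_n(\lambda)}{n^2(1-\lambda)}\Big)^2=\sum_{k=0}^{2n-2}q_{n,k}\lambda^k,
\qquad
\mathcal A_n=\sum_{k=0}^{2n-2}q_{n,k}\,\tilde{\mathcal L}_{k+1}.
$$
The objective $\mathcal A_n$ has an unbiased estimate based on $2n-1$ samples. Its coefficients depend neither on the chain nor on the model.

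**Corollary 2 (squaring the rate).** *For every reversible chain, $\mathcal A_n\le\log\mu$. If $\tilde{\mathcal G}_K\le CK^{-\beta}$ for all $K$, where $0<\beta\le1$, then*
$$
\log\mu-\mathcal A_n\le4eC\,n^{-2\beta}.
$$

*Proof.* Since $q_n(1)=1$, we have $\log\mu-\mathcal A_n=\int q_n\,d\nu\ge0$.

Let $x>0$, and let $N-1$ be Poisson with mean $1/x$, so that $\mathbb E[1/N]\le x$. By (7), (1) and Jensen's inequality,
$$
\nu([1-x,1])\le eF(1/x)\le eC\,\mathbb E[N^{-\beta}]\le eCx^\beta.
$$
On $[-1,1]$, we have $q_n(\lambda)\le\min\{1,4n^{-4}(1-\lambda)^{-2}\}$. Therefore
$$
\int q_n\,d\nu=\int_0^1\nu(q_n>t)\,dt\le eC\int_0^1\Big(\frac2{n^2\sqrt t}\Big)^\beta dt\le4eC\,n^{-2\beta}.\qquad∎
$$

This is a statement about tightness only. The coefficients grow exponentially with $n$, so estimates of $\mathcal A_n$ may be very noisy.

### 3.3. Are random coefficients necessary?

Randomisation has a price. For exchangeable weights, $\tilde{\mathcal L}_K\le\mathcal L_K$ (Mattei and Frellsen, 2022, Section 5). One would therefore like to have Theorem 1 for equal coefficients, but it is false.

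**Example 1 (no spectral measure for equal coefficients).** *There are a lazy reversible chain on four states and a weight function such that no positive measure $\nu$ on $\mathbb R$ satisfies $\mathcal G_K=\int\lambda^{K-1}\nu(d\lambda)$ for all $K\ge1$.*

We construct this chain in Appendix A.

## 4. Better chains and tighter bounds

### 4.1. The sample sizes for which Peskun's theorem holds

Let the sample size $N\ge1$ be random and independent of the chain, with $p_K=\mathbb P(N=K)$. We write $\mathcal L_N=\sum_Kp_K\mathcal L_K$, and likewise for the other objective and for the gaps.

**Theorem 2 (Peskun's theorem for MCOs).** *The following are equivalent.*

- *(a) For every $(\mathcal Z,\pi,w)$ and all $P'\preceq P$, we have $\mathcal L_N(P')\ge\mathcal L_N(P)$.*
- *(b) The same holds for $\tilde{\mathcal L}_N$.*
- *(c) There is a finite positive measure $\omega$ on $(-1,1)$ such that $p_K=\int\theta^{K-2}\,\omega(d\theta)$ for all $K\ge2$.*

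Sufficiency adapts the resolvent argument of Tierney (1998). Necessity is in the spirit of Löwner's (1934) theorem on operator monotone functions.

*Proof that (c) implies (a) and (b).* If $X$ and $Y$ are positive with integrable logarithms, Frullani's integral gives
$$
\mathbb E[\log Y-\log X]=\int_0^\infty\big(\mathbb E[e^{-sX}]-\mathbb E[e^{-sY}]\big)\frac{ds}s.\tag{8}
$$
Take $X=\sum_{k\le K}\xi_kw(z_k)$ and $Y=\mu\sum_{k\le K}\xi_k$. The left-hand side is $\mathcal G_K$ if all $\xi_k=1$. It is $\tilde{\mathcal G}_K$ if the $\xi_k$ are independent standard exponential variables. In both cases the integrand is nonnegative by Jensen's inequality, so we may average over $K$ under the integral.

Fix $s>0$. Let $u=e^{-sw/2}$ in the first case and $u=(1+sw)^{-1/2}$ in the second. Let $U$ be the multiplication by $u$, and $M=UPU$. Then $\|M\|\le1$ and $\mathbb E[e^{-sX}]=\langle u,M^{K-1}u\rangle$. By (c),
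$$
\sum_Kp_K\langle u,M^{K-1}u\rangle=p_1\|u\|^2+\int\big\langle u,M(I-\theta M)^{-1}u\big\rangle\,\omega(d\theta).
$$
The interchange is valid because $\sum_{K\ge2}\int|\theta|^{K-2}d\omega\le2\sum_{K\text{ even}}p_K$.

The operator $M(I-\theta M)^{-1}$ equals $M$ if $\theta=0$, and $\theta^{-1}\{(I-\theta M)^{-1}-I\}$ otherwise. For either sign of $\theta$, it is increasing in $M$, hence in $P$. Since $Y$ does not depend on $P$, the averaged gap is increasing in $P$. ∎

*Proof that (a) or (b) implies (c).* Let $w=\varepsilon$ on a set $S$ and $w=1$ elsewhere. For either kind of average $R$, the ratio $\log R/\log\varepsilon$ lies in $[0,1]$. As $\varepsilon\to0$, it tends almost surely to the indicator that all the samples are in $S$. Hence $\mathbb P(z_1,\dots,z_N\in S)$ is increasing in $P$.

Now append to the state a uniform variable $\eta\in[0,1]$ that is redrawn at each step. This preserves reversibility and the order $\preceq$. Taking $S=\{\eta\le h(z)\}$ shows that
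$$
\Phi(P)=\sum_Kp_K\,\mathbb E\prod_{k\le K}h(z_k)=\sum_Kp_K\langle1,(HP)^{K-1}h\rangle
$$
is increasing in $P$, for every finite $\mathcal Z$ and every $h:\mathcal Z\to[0,1)$. Here $H$ is the multiplication by $h$.

Suppose that $P$ has positive entries and that $\langle f,1\rangle=0$. For small $t>0$, the kernel $P_t=P-t\,f\langle f,\cdot\rangle$ is Markov and reversible, and $P_t\preceq P$. Since $\max h<1$, we may differentiate $\Phi(P_t)$ term by term at $t=0$. This gives
$$
\sum_{i,j\ge0}p_{i+j+2}\,d_id_j\ge0,\qquad d_i=\langle f,(HP)^ih\rangle.\tag{9}
$$
By continuity, (9) also holds for $P=I$, where $d_i=\sum_z\pi(z)f(z)h(z)^{i+1}$. One state with $h=0$ absorbs the constraint on $f$. So (9) holds for every finite sum $d_i=\sum_lc_lx_l^i$ with $c_l\in\mathbb R$ and $x_l\in(0,1)$.

Fix reals $v_0,\dots,v_n$. Take $x_l=(l+1)\delta$ for $0\le l\le n$, and solve the Vandermonde system $d_i=v_i$, $0\le i\le n$. As $\delta\to0$, we have $c_l=O(\delta^{-n})$, and so $\sum_{i>n}|d_i|=O(\delta)$. In the limit, (9) becomes
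$$
\sum_{i,j\le n}p_{i+j+2}\,v_iv_j\ge0.
$$
By Hamburger's theorem, a sequence whose Hankel matrices are positive semidefinite is the moment sequence of a positive measure $\omega$ on $\mathbb R$. Since $p_K\to0$, this measure is carried by $(-1,1)$. ∎

Geometric laws satisfy (c). Thus, *for a geometric sample size, the less correlated the chain, the tighter the bound*. In particular, a chain whose spectrum on centred functions is nonpositive is then at least as good as independent sampling, for every model. Unlike the supermodular order, this criterion involves only two consecutive samples and does not depend on $w$. Poisson laws do not satisfy (c), nor does any fixed size $K\ge3$.

Combining our two theorems still gives a guarantee at fixed sizes, for the slow rates that accompany infinite variance.

**Corollary 3 (better chains inherit slow rates).** *Let $P'\preceq P$, with $P'$ positive. If $\tilde{\mathcal G}_K(P)\le CK^{-\beta}$ for all $K$, where $0<\beta<1$, then $\tilde{\mathcal G}_K(P')\le\Gamma(1-\beta)\,CK^{-\beta}$ for all $K$.*

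*Proof.* Let $N$ be geometric with mean $K$. By convexity (Corollary 1) and Theorem 2,
$$
\tilde{\mathcal G}_K(P')\le\tilde{\mathcal G}_N(P')\le\tilde{\mathcal G}_N(P)\le C\,\mathbb E[N^{-\beta}].
$$
We have $\mathbb E[e^{-tN}]=(1+K(e^t-1))^{-1}\le(1+Kt)^{-1}$. Integrating against $t^{\beta-1}dt/\Gamma(\beta)$ gives $\mathbb E[N^{-\beta}]\le\Gamma(1-\beta)K^{-\beta}$. ∎

### 4.2. A severe failure at fixed sample sizes

In view of (2), the variance heuristic predicts that fixed sample sizes should cost at most a constant factor. No such constant exists, either in the gap or in the length of the run.

**Theorem 3 (better chain, longer run, worse bound).** *Let $c\ge1$ be an integer and let $C>0$. There are a finite $(\mathcal Z,\pi,w)$, an integer $K$, and lazy irreducible reversible kernels with $P'(x,y)\ge P(x,y)$ for all $x\ne y$, such that*
$$
\mathcal G_K(P)\le1/C\qquad\text{and}\qquad\mathcal G_{K'}(P')\ge C\quad\text{for all }K'\le cK.
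$$

The extra moves will join short dead ends into a long corridor of small weights.

*Proof.* We first build two continuous-time chains. Each state $x$ has a mass $m(x)$, each edge has a conductance, and the rate from $x$ to $y$ is the conductance of $\{x,y\}$ divided by $m(x)$. Such a chain is reversible for $\pi\propto m$.

*The construction.* Fix $\rho>0$, and set
$$
m_n=(n!)^4,\qquad r_n=\rho+3\log(2^nm_n),\qquad\kappa_n=m_nr_n.
$$
Let $\xi_1,\xi_2,\dots$ be independent standard exponential variables. Since $r_n=O(n\log n)$, the series $\sum1/r_n$ diverges, and so does $\sum\xi_n/r_n$ almost surely. Choose $L$ such that
$$
\mathbb P\Big(\sum_{n\le L}\frac{\xi_n}{2r_n}>c\Big)\ge\frac12.
$$
The states are those of $S=\{a_1,b_1,\dots,a_L,b_L\}$, with $m(a_n)=m(b_n)=m_n$, and a state $o$ whose mass $m(o)\ge\sum_{n\le L}\kappa_n$ will be chosen later. The slow chain has edges $\{a_n,b_n\}$ and $\{b_n,o\}$, both of conductance $\kappa_n$. The fast chain has in addition the edges $\{b_n,a_{n+1}\}$, $n<L$, of conductance $(n+1)^2\kappa_n$. Let $\tau$ be the hitting time of $o$.

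*The slow chain leaves $S$ quickly.* When killed at $o$, it splits into blocks $\{a_n,b_n\}$ with generators $-r_n\left(\begin{smallmatrix}1&-1\\-1&2\end{smallmatrix}\right)$. The smallest eigenvalue of the matrix in brackets is $(3-\sqrt5)/2>1/3$. Hence
$$
\sum_{x\in S}m(x)\,\mathbb P_x(\tau>1)\le\sum_n2m_ne^{-r_n/3}\le2e^{-\rho/3}.\tag{10}
$$

*The fast chain does not.* Note that $\kappa_{n+1}\ge(n+1)^4\kappa_n$. From $a_1$, the chain jumps to $b_1$. From $b_n$ with $n<L$, it jumps to $a_{n+1}$ with probability $(1+2(n+1)^{-2})^{-1}$. From $a_{n+1}$, it jumps to $b_{n+1}$ with probability at least $(1+(n+1)^{-2})^{-1}$. Started at $a_1$, it therefore follows $a_1,b_1,a_2,\dots,a_L$ with probability at least $\exp(-3\sum_{n\ge2}n^{-2})\ge e^{-2}$.

Given this itinerary, the holding times at the states $a_n$ are independent and exponential, with rates at most $2r_n$. Since $m(a_1)=1$, the choice of $L$ gives
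$$
\sum_{x\in S}m(x)\,\mathbb P'_x(\tau>c)\ge e^{-2}/2>1/15.\tag{11}
$$

*Back to discrete time.* Let $-A$ and $-A'$ be the two generators, and set $P=I-A/K$ and $P'=I-A'/K$. For large $K$, these kernels are lazy and ordered as required. Let
$$
\sigma=\mathbb P(z_1,\dots,z_K\in S),\qquad\sigma'=\mathbb P'(z_1,\dots,z_{cK}\in S).
$$
The restrictions to $S$ satisfy $(I-A_S/K)^{K-1}\to e^{-A_S}$ and $(I-A'_S/K)^{cK-1}\to e^{-cA'_S}$. By (10) and (11), we can fix $K$ such that $\sigma'/\sigma\ge e^{\rho/3}/30$. Neither this ratio nor the choice of $K$ depends on $m(o)$.

*The weights.* Choose $m(o)$ so large that $\pi(S)\le1/2$ and $K\pi(S)\log K\le1/(2C)$. Let $w(o)=1$ and $w=\varepsilon$ on $S$, where $\sigma\log(1/\varepsilon)=1/(2C)$. Then $1/2\le\mu\le1$, and all averages are at most one. Moreover, $R_K=1$ if the chain avoids $S$, and $R_K\ge1/K$ if it visits $o$. It follows that
$$
\mathcal G_K(P)\le\sigma\log(1/\varepsilon)+K\pi(S)\log K\le1/C.
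$$
For $K'\le cK$, we have
$$
\mathcal G_{K'}(P')\ge\sigma'\log(1/\varepsilon)-\log2\ge\frac{e^{\rho/3}}{60C}-\log2,
$$
which exceeds $C$ if $\rho$ was chosen large enough. ∎

These chains are positive, so their variances do satisfy (2).

## 5. Conclusion

The variational gap of a reversible chain has a spectral measure when the coefficients are uniform on the simplex, and it obeys Peskun's ordering when the sample size is geometric. Neither fact needs a finite variance, and both fail for the plain average of a fixed number of samples.

All our results assume stationarity, which is what makes the estimates unbiased. Two questions remain open here. One is whether low-degree versions of Corollary 2 are useful once estimation noise is taken into account. The other is which conditions on the weights restore a comparison like (2) for the gap, since the weights in Theorem 3 are extremely uneven.

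## Appendix A. Proof of Example 1

Take the states $1,2,3,4$, with masses $m=(3,3,5,1/6)$ and $\pi=m/|m|$, where $|m|=67/6$. The nonzero conductances are $\kappa_{12}=\kappa_{13}=1$ and $\kappa_{24}=2$. For $x\ne y$, set $P(x,y)=\delta\kappa_{xy}/m_x$, with $\delta$ small enough for $P$ to be lazy and positive definite. Let $w(j)=\varepsilon^{4-j}$.

For a polynomial $q=\sum q_k\lambda^k$ and a sequence $u=(u_K)$, write $q[u]=\sum q_ku_{k+1}$. It suffices to find a square $q$ with $q[\mathcal G]<0$.

**Separating the scales.** Let $J=\max_{k\le K}z_k$, and let $V_j$ count the visits to $j$ up to time $K$. As $\varepsilon\to0$,
$$
\mathcal G_K=\log\pi(4)+\log K+\log(1/\varepsilon)\sum_{j\le3}\mathbb P(J\le j)-\sum_{j\le4}\mathbb E[\log V_j;\,J=j]+o(1).
$$
Let $P_j$ be the restriction of $P$ to $\{1,\dots,j\}$. Let $\Lambda$ be the union of the spectra of $P_1,\dots,P_4$, which contains $1$. Suppose that $q$ is a square that vanishes on $\Lambda$. Then $q[\cdot]$ annihilates constants and the sequences $\mathbb P(J\le j)=\langle1,P_j^{K-1}1\rangle$. Using $\log n=\int_0^\infty(e^{-s}-e^{-sn})\,ds/s$, we obtain
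$$
\lim_{\varepsilon\to0}q[\mathcal G]=\sum_j\int_0^\infty q[u^{j,s}]\,\frac{ds}s-\int_0^1\frac{q(\lambda)\,d\lambda}{\log(1/\lambda)},
\qquad u^{j,s}_K=\mathbb E[e^{-sV_j};\,J=j],
$$
where all the integrals are finite.

**A signed density.** Let $D$ multiply coordinate $j$ by $e^{-s}$. For large $\lambda$, the Schur complement formula gives
$$
\sum_K\lambda^{-K}u_K^{j,s}
=\langle1,(\lambda D^{-1}-P_j)^{-1}1\rangle-\langle1,(\lambda I-P_{j-1})^{-1}1\rangle
=\frac{y_j(\lambda)^2}{\lambda e^s-h_j(\lambda)},
$$
where
$$
h_j=P(j,j)+P_{j,<}(\lambda I-P_{j-1})^{-1}P_{<,j},\qquad
y_j=\sqrt{\pi(j)}\,\big(1+P_{j,<}(\lambda I-P_{j-1})^{-1}1\big).
$$
Here $P_{j,<}$ and $P_{<,j}$ are row $j$ and column $j$ restricted to indices below $j$. Terms involving $P_0$ are zero.

The poles of this rational function are eigenvalues of the self-adjoint matrices $D^{1/2}P_jD^{1/2}$ and $P_{j-1}$. They are simple and lie in $(0,1]$. The number $q[u^{j,s}]$ is the sum of the residues of its product with $q$, to which poles in $\Lambda$ do not contribute. As $h_j'\le0$, this gives
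$$
q[u^{j,s}]=\sum_{\lambda\in(0,1)\setminus\Lambda:\ h_j(\lambda)=\lambda e^s}\frac{q(\lambda)\,y_j(\lambda)^2}{e^s-h_j'(\lambda)}.
$$
All the terms are nonnegative. Substituting $s=\log(h_j/\lambda)$, for which $|ds/d\lambda|=(e^s-h_j')/h_j$, yields
$$
\lim_{\varepsilon\to0}q[\mathcal G]=\int_0^1q\,\varphi\,d\lambda,\qquad
\varphi(\lambda)=\sum_{j:\,h_j>\lambda}\frac{y_j^2}{h_j\log(h_j/\lambda)}-\frac1{\log(1/\lambda)},
$$
and $q\varphi$ is integrable.

**The density is negative somewhere.** At $\lambda^*=1-\delta$,
$$
\delta^{-1}\mathrm{diag}(m)(P-\lambda^*I)=
\begin{pmatrix}1&1&1&0\\1&0&0&2\\1&0&4&0\\0&2&0&-11/6\end{pmatrix}.
$$
Gaussian elimination with right-hand side $m$ produces the pivots $d=(1,-1,4,7/6)$ and the reduced right-hand side $t=(3,0,2,7/6)$. By the definitions of $h_j$ and $y_j$,
$$
h_j(\lambda^*)-\lambda^*=\frac{\delta d_j}{m_j},\qquad y_j(\lambda^*)^2=\frac{t_j^2}{m_j|m|}.
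$$
No pivot vanishes, so $\lambda^*\notin\Lambda$ and $\varphi$ is continuous at $\lambda^*$. For $0<h-\lambda^*=O(\delta)$,
$$
\frac1{h\log(h/\lambda^*)}=\frac1{h-\lambda^*}-\frac12+O(\delta).
$$
This also covers the last term of $\varphi$, with $h=1$. We compute
$$
\sum_{d_j>0}\frac{t_j^2}{d_j}=9+1+\frac76=|m|,\qquad
\sum_{d_j>0}\frac{t_j^2}{m_j}=3+\frac45+\frac{49}6=|m|+\frac45.
$$
The terms in $1/\delta$ therefore cancel, and $\varphi(\lambda^*)=-12/335+O(\delta)$.

Fix $\delta$ so that $\varphi$ is negative near $\lambda^*$, and let $q_0=\prod_{\lambda'\in\Lambda}(\lambda-\lambda')$. Let $r$ be a polynomial that is uniformly close on $[0,1]$ to a continuous bump at $\lambda^*$. Then $q=(rq_0)^2$ satisfies $\int q\varphi<0$, so $q[\mathcal G]<0$ for small $\varepsilon$. ∎

## Appendix B. Approximation arguments

Moment sequences of positive measures on a fixed compact interval are closed under finite pointwise limits, by weak compactness. So are completely monotone functions (Schilling, Song and Vondraček, 2012, Chapter 1). It therefore suffices to prove that gaps converge.

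**Truncation.** Replace $w$ by $\min\{n,\max\{w,1/n\}\}$. The logarithm of any average of these weights is bounded in absolute value by the same average of $1+w+|\log w|$. The gaps converge by dominated convergence. We may thus assume that $w$ lies between two positive constants.

**General state spaces in Theorem 1.** Take refining finite partitions that generate the $\sigma$-field, with conditional expectations $E_n$. The operator $P_n=E_nPE_n$ defines a reversible chain on the cells of positive probability, with spectrum in $[\lambda_0,1]$. Give this chain the weights $E_nw$, with multiplication operator $W_n$.

We have $P_n\to P$ and $W_n\to W$ strongly, with bounded norms. Hence all the joint moments $\langle1,W_n^{i_1}P_nW_n^{i_2}\cdots P_nW_n^{i_K}1\rangle$ converge. The weights thus converge in law within a compact subset of $(0,\infty)^K$, and $\tilde{\mathcal G}_K$ converges.

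**Continuous time in Corollary 1.** Let $e^{-tA}$ be the semigroup. Consider the process that moves according to $e^{-hA}$ at rate $1/h$. By (7), its gap has the form $\int e^{-T(1-\lambda)/h}\nu_h(d\lambda)$, which is completely monotone in $T$.

As $h\to0$, its semigroup $\exp\{-t(I-e^{-hA})/h\}$ converges strongly to $e^{-tA}$, by the spectral theorem. The formula
$$
\mathbb E[S_T^n]=n!\int_{0<t_1<\dots<t_n<T}\big\langle1,We^{-(t_2-t_1)A}W\cdots e^{-(t_n-t_{n-1})A}W1\big\rangle\,dt_1\cdots dt_n
$$
then shows that all the moments of $S_T$ converge. Since $S_T$ stays in a compact subset of $(0,\infty)$, so does $\mathbb E[\log S_T]$. ∎
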